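\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mp}{\mathcal{M}_p^+}
\allowdisplaybreaks

\title{\bf Posterior Contraction versus ECM Estimation under Prior--Penalty Duals for Sparse Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior--penalty dual should supply both a good posterior and a good point estimate. Under the horseshoe-like prior the point estimate is the output of an expectation conditional maximization (ECM) algorithm, while the available theory concerns an unspecified local mode. We study the iterates themselves, uniformly in the number of iterations, for a sparse $p\times p$ precision matrix and $n$ Gaussian observations. Let $p\to\infty$ with $p\le c\sqrt n$ for a small constant $c$, and let the covariance be close to a well-conditioned matrix with diagonal blocks of bounded size. For every prior with bounded tail index and every global scale, ECM started at the maximum likelihood estimate keeps a fixed fraction of all false edges forever. Its squared Frobenius error has order $p^2/n$, as if there were no penalty, so it is inconsistent when $p\asymp\sqrt n$. Among normal scale mixtures of fixed shape with nondecreasing tail index, posterior contraction at the usual sparse rate for $p\asymp n^b$, $b<1/2$, forces the index to be bounded. From this start, no such prior is therefore good in both senses. For the horseshoe-like prior with scale at most one and $b<1/2$, every well-conditioned start chosen independently of the data also loses a power of $n$ in the worst case. We recover the sparse rate in two ways: by an accurate sparse start, or, for $p\le c\sqrt n$ and any start, by capping the pole of the prior and using greedy coordinate ascent.
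\end{abstract}

\noindent{\it Keywords:} EM algorithm; global-local priors; graphical models; lower bounds; non-convex optimization.

\section{Introduction}

A continuous shrinkage prior can be used twice. One can sample from its posterior, or treat its negative logarithm as a penalty and optimize. For the lasso the second use succeeds and the first fails \citep{CSV15}. \citet{SBDB} set out to obtain both for sparse precision matrices. They proposed the graphical horseshoe-like prior, derived an ECM algorithm for it, and stated that the posterior and the maximum a posteriori (MAP) estimate converge in Frobenius norm at the rate
\[
\epsilon_n=\{(p+s)\log p/n\}^{1/2},
\]
where $s$ is the number of edges.

Their argument for the MAP estimate concerns the existence of a local maximizer near the truth. The horseshoe-like posterior density, however, is infinite at every matrix with a vanishing off-diagonal entry, so maximization does not single out an estimate. In effect the estimator is defined by the algorithm. Whether the dual does its job depends on what ECM computes.

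We show that from the natural starting points ECM misses the rate $\epsilon_n$ by a polynomial factor, and that the cause is the heavy tail which the posterior needs. The posterior suppresses a false edge because the spike at zero has far more mass than the tail. ECM sees only the slope of the penalty at the current iterate. Under a polynomial tail this slope is at most a constant divided by the size of the entry, however small the global scale. Thus ECM makes no adjustment for multiplicity. For the usual global-local families this gives a counterpart to the lasso phenomenon: light tails spoil the rate of the posterior, and heavy tails spoil the rate of the ECM estimate.

\subsection{Earlier Work and the Present Contributions}

The horseshoe prior of \citet{CPS10} was adapted to graphs by \citet{LCB19}, and its closed-form relative is due to \citet{BDPW21}. Later work on the graphical horseshoe includes concentration of tempered posteriors \citep{Mai24}, posterior testing rules \citep{BCV26}, another ECM algorithm \citep{Ling22}, and a local linear approximation algorithm \citep{SDBB23}. For normal means, \citet{Roc18} gives a prior whose posterior and global mode both have good rates, and \citet{Song20} obtains the sharp posterior constant using polynomial tails.

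Guarantees for computed estimates usually rest on curvature conditions or on a good start. \citet{LW15} control all stationary points of weakly convex penalties, and \citet{GNL19} work in a regime where their objective is convex. A penalty with a pole meets neither condition. \citet{FXZ14} analyze local linear approximation from a sparse initial estimate. The scalar mechanism behind our lower bounds is known. \citet{FL01} identify $\min_{x>0}\{x+P'(x)\}$ as the threshold of a penalty $P$, and the normal--Jeffreys prior has a fixed threshold in orthogonal designs \citep{Fig03,GB11}. We know of no earlier lower bound for the coupled iteration that holds at all times, covers all data-independent starts, or is derived from the behaviour of the posterior.

Our contributions are as follows. The lower bounds all require $p\lesssim\sqrt n$; precise conditions are in Section~\ref{sec:theory}.
\begin{enumerate}
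\item For nearly block diagonal covariances and any prior with bounded tail index, ECM never leaves an entrywise $O(n^{-1/2})$ neighbourhood of the maximum likelihood estimate if it starts there (Theorem~\ref{thm:trap}). Its error then has the order of the unpenalized error (Corollary~\ref{cor:fail}).
\item For priors of fixed shape with nondecreasing index, contraction at the rate $\epsilon_n$ forces this failure. For arbitrary normal scale mixtures, a squared posterior radius below twice the normal means benchmark already forces a polynomial loss from the same start (Theorem~\ref{thm:dual}).
\item For the horseshoe-like prior we find the limit of ECM at the identity from dense starts (Theorem~\ref{thm:limit}), and show that no well-conditioned data-independent start attains $\epsilon_n$ (Theorem~\ref{thm:starts}).
\item Theorems~\ref{thm:sparse} and~\ref{thm:cap} give two repairs, valid for arbitrary sparsity patterns.
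\end{enumerate}

\section{Formulation of the Priors and Penalties}\label{sec:priors}

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma_0)$, with $\Omega_0=\Sigma_0^{-1}$. Put $S=(s_{ij})=n^{-1}\sum_kX_kX_k^T$ and
\[
\ell(\Omega)=\tfrac n2\{\log\det\Omega-\tr(S\Omega)\}.
\]
We write $\|\cdot\|_F$, $\|\cdot\|_\op$, $\|\cdot\|_{\max}$ and $\|\cdot\|_\row$ for the Frobenius norm, the spectral norm, the largest absolute entry and the largest absolute row sum. Vectors carry the Euclidean norm. The set $\Mp(K)$ consists of the symmetric matrices with spectrum in $[1/K,K]$, and $\mathcal U(\varepsilon_0,s)$ of those members of $\Mp(\varepsilon_0)$ with at most $s$ edges. Constants $c,C>0$ may change between lines and never depend on $n$ or on the iteration number.

There are $N=p(p-1)/2$ pairs $e=(i,j)$, $i<j$. We measure entries on the scale of their standard errors:
\[
x_e=\sqrt n\,\omega_e,\qquad z_e=-\sqrt n\,s_e .
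\]
Let $g$ be a scale mixture of centred normal densities, possibly depending on $n$. As in \citet{SBDB}, the prior is flat on the diagonal and truncated at a fixed $K>1$:
\begin{equation}\label{eq:prior}
\Pi(d\Omega)\propto\prod_e g(x_e)\,1\{\Omega\in\Mp(K)\}\,d\Omega .
\end{equation}
Define the penalty, the weight and the \emph{tail index} by
\[
P=-\log g,\qquad w(x)=P'(x)/x,\qquad \iota(x)=xP'(x).
\]
The weight is the conditional mean of the latent precision. It is positive and nonincreasing in $|x|$, and $w(0)\le\infty$ is defined as a limit. Changing the global scale only rescales the argument of $\iota$, so it leaves $\sup\iota$ unchanged.

The horseshoe-like prior with global parameter $a$ has $g(x)\propto\log(1+u)$, where $u=na/x^2$. Its index is $2u/\{(1+u)\log(1+u)\}$, which increases to $2$ with $|x|$, and
\begin{equation}\label{eq:w}
\frac{x^2}{2}\le\frac1{w(x)}\le\frac{x^2}{2}\Big\{1+\log\Big(1+\frac{na}{x^2}\Big)\Big\}.
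\end{equation}
The horseshoe is a mixture of Cauchy densities, so it also has $\iota\le2$. The Student and generalized double Pareto priors have bounded index as well.

The index is nondecreasing in $|x|$ exactly when $\log|x|$ has a log-concave density. Convolution preserves log-concavity, so this holds whenever the logarithm of the local scale has a log-concave density. Examples are the horseshoe, horseshoe+, Student, Laplace, normal--gamma and triple gamma priors.

\section{Estimation Procedure}

Given a positive definite $\Omega^t$, the E step sets $w_e^t=w(x_e^t)$ and $\phi_e^t(u)=w_e^tu^2/2$. A \emph{sweep} then maximizes $\ell(\Omega)-\sum_e\phi_e^t(x_e)$ over row and column $j$, for $j=1,\dots,p$ in turn, and returns $\Omega^{t+1}$. Let $\Omega_{-j}$ be the current matrix without row and column $j$, let $s_j=(s_{ij})_{i\ne j}$, and let $W=\mathrm{diag}(w^t_{ij})_{i\ne j}$. The new off-diagonal column $\beta$ and the new diagonal entry solve
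\begin{equation}\label{eq:ecm}
(s_{jj}\Omega_{-j}^{-1}+W)\beta=-s_j,\qquad \omega_{jj}=1/s_{jj}+\beta^T\Omega_{-j}^{-1}\beta .
\end{equation}
An infinite weight replaces the corresponding equation by $\beta_i=0$. This is Algorithm~1 of \citet{SBDB}, which uses the column update of \citet{Wang14}. It does not impose the truncation in \eqref{eq:prior}.

Our first theorem needs only the following property of the surrogates.

\begin{assumption}\label{ass:sur}
Each $\phi_e^t:\mathbb R\to[0,\infty]$ is convex and lower semicontinuous, $\phi_e^t(0)=0$, and $\phi_e^t(u)\le2A$ for $|u|\le2|x_e^t|$.
\end{assumption}

If $\iota\le A$, this holds for ECM and for the local linear surrogate $P'(|x_e^t|)|u|$ of \citet{ZL08}. It continues to hold if the global scale depends on the data, varies between edges, or is estimated again at every iteration.

\section{Theoretical Properties}\label{sec:theory}

\subsection{ECM from the Maximum Likelihood Estimate}

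Let $\mathcal B(d,K)$ denote the members of $\Mp(K)$ that are block diagonal, up to a permutation, with blocks of size at most $d$. The next result is deterministic. It and its corollary are proved in Appendix~\ref{app:trap}.

\begin{theorem}\label{thm:trap}
For all $A,d,K,M_0$ there are $M,c>0$ with the following property. Suppose that Assumption~\ref{ass:sur} holds, $p\le c\sqrt n$, and $\|S-\Gamma\|_\row\le c$ for some $\Gamma\in\mathcal B(d,K)$. If $\|\Omega^0-S^{-1}\|_{\max}\le M_0/\sqrt n$, then
\[
\sup_{t\ge0}\|\Omega^t-S^{-1}\|_{\max}\le M/\sqrt n .
\]
\end{theorem}

\begin{corollary}\label{cor:fail}
For all $A,d,K$ there are $c_0,c,C>0$ with the following property. Let Assumption~\ref{ass:sur} hold and let $\Omega^0=S^{-1}$. Suppose that $p\to\infty$, $p\le c_0\sqrt n$, $\Omega_0$ has $o(p^2)$ edges, and $\|\Sigma_0-\Gamma\|_\row\le c_0$ for some $\Gamma\in\mathcal B(d,K)$. Then, with probability tending to one, at least $cp^2$ non-edges have $|x_e^t|\ge1$ for every $t$, and
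\[
c\,p^2/n\le\|\Omega^t-\Omega_0\|_F^2\le C\,p^2/n\qquad\text{for every }t .
\]
\end{corollary}

The hypothesis allows strong dependence within blocks, as in hub and clique designs, together with weak dependence of any pattern. Since the conclusion holds for all $t$ at once, no stopping rule helps. When $p=\lfloor c_0\sqrt n\rfloor$ and $s=O(p)$, the estimate is inconsistent although $\epsilon_n^2\asymp\log n/\sqrt n$.

\subsection{Posterior Contraction Forces the Failure}

We require contraction only at a few simple matrices.

\begin{assumption}\label{ass:post}
The dimension satisfies $p\asymp n^b$ with $0<b<1/2$, and $s=\lfloor p/2\rfloor$. For $\theta\ge0$, let $\Omega_\theta$ have unit diagonal, the value $(2\theta\log p/n)^{1/2}$ on $s$ disjoint pairs, and zeros elsewhere. There is $\kappa\ge1$ such that for each fixed $\theta\ge0$, under \eqref{eq:prior},
\[
\E_{\Omega_\theta}\,\Pi\big(\|\Omega-\Omega_\theta\|_F^2>4\kappa s\log p/n\mid X_1,\dots,X_n\big)\to0 .
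\]
\end{assumption}

Contraction at the rate $\epsilon_n$ over $\mathcal U(\varepsilon_0,s)$, for some $\varepsilon_0>1$, implies this with some finite $\kappa$. The value $\kappa=1$ corresponds to the normal means minimax risk $2s\log(N/s)/n$ of \citet{DJHS92}, with each edge counted twice. The following theorem is proved in Appendix~\ref{app:dual}.

\begin{theorem}\label{thm:dual}
Let Assumption~\ref{ass:post} hold.
\begin{enumerate}
\item[(i)] Suppose that $g(x)=g_0(x/\tau_n)/\tau_n$ for arbitrary $\tau_n>0$, where $g_0$ does not depend on $n$ and has nondecreasing index. Then the index is bounded, so ECM from $S^{-1}$ is subject to Corollary~\ref{cor:fail}.
\item[(ii)] For any sequence of normal scale mixtures $g$, ECM from $S^{-1}$ satisfies
\[
\E_{I_p}\inf_{t\ge0}\|\Omega^t-I_p\|_F^2\ge p^{\,3-\kappa-o(1)}/n .
\]
\end{enumerate}
\end{theorem}

Part (i) rules out every family with nondecreasing index listed in Section~\ref{sec:priors}, with fixed shape parameters and any sequence of global scales. Part (ii) also covers priors whose shape changes with $n$, such as continuous spike-and-slab priors. If $\kappa<2$, ECM loses a power of $p$. If $\kappa=1$, it improves on $S^{-1}$ by at most a factor $p^{o(1)}$.

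\subsection{Other Starting Points}

\citet{SBDB} use random starts. We first identify the limit when the starting entries are not small. Put
\[
\psi(z)=\tfrac12\,\mathrm{sign}(z)\big(|z|+\sqrt{z^2-8}\,\big)\quad\text{if }|z|>\sqrt8,\qquad\psi(z)=0\quad\text{otherwise}.
\]

\begin{theorem}\label{thm:limit}
Consider horseshoe-like ECM with $na\to0$. Let $\Omega_0=I_p$, $p\to\infty$ and $p=o(\sqrt n)$. Suppose that $\Omega^0\in\Mp(K)$ and $|x_e^0|\ge\sqrt2$ for all but $o_P(p^2)$ pairs. Then for every $t_n\to\infty$,
\[
\sup_{t\ge t_n}\frac1N\sum_e\{x_e^t-\psi(z_e)\}^2\to0\quad\text{in probability}.
\]
The fraction of pairs whose iterates do not tend to zero as $t\to\infty$ converges in probability to $2\Phi(-\sqrt8)\approx0.0047$, where $\Phi$ is the standard normal distribution function.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The theory of \citet{SBDB} assumes $na\to0$, and in that range the limit depends neither on $a$ nor on the start. Averaging over a fixed number of such starts changes nothing. The false positive rate is small, but it applies to $N$ pairs. Their simulations report rates of about $0.06$ to $0.08$ for ECM and $0.002$ to $0.003$ for the sampler. Those experiments use larger $a$ and $p$ than we treat, but the gap is in the same direction.

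Smaller starting entries raise the threshold, so one might hope to use the start as the tuning parameter. This fails too.

\begin{theorem}\label{thm:starts}
Let $p\asymp n^b$ with $0<b<1/2$. Run horseshoe-like ECM with any $a\in(0,1]$ and any $\Omega^0\in\Mp(K)$, possibly random but independent of the data. For all large $n$ there is $\Omega_0\in\mathcal U(2,p)$ such that
\[
\E_{\Omega_0}\inf_{t\ge1}\|\Omega^t-\Omega_0\|_F^2\ge c\,\min\Big\{\frac{p^2}{n},\ \frac1{\sqrt n\,\log^2n}\Big\},
\]
where $c>0$ depends only on $K$.
\end{theorem}

The bound exceeds $\epsilon_n^2$ by a factor $n^{\min(b,\,1/2-b)-o(1)}$. For $b<1/4$ it has the order of the error of $S^{-1}$. The proof, in Appendix~\ref{app:starts}, exploits three different failures. Large starting entries retain noise. Intermediate ones are inflated by indirect correlations in the first sweep and then retain noise. Small ones lose true edges whose marginal correlation is zero.

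\subsection{Two Repairs}

The upper bounds are stated in the setting of \citet{SBDB}.

\begin{assumption}\label{ass:reg}
We have $p\asymp n^b$ with $0<b<1$, $\epsilon_n\to0$, and $\Omega_0\in\mathcal U(\varepsilon_0,s)$.
\end{assumption}

\begin{theorem}\label{thm:sparse}
Let Assumption~\ref{ass:reg} hold. Suppose that, with probability tending to one, $\Omega^0$ has at most $M_0(p+s)$ edges and $\|\Omega^0-\Omega_0\|_F\le M_0\epsilon_n$. Then there is $M$ such that, with probability tending to one, horseshoe-like ECM satisfies $\sup_t\|\Omega^t-\Omega_0\|_F\le M\epsilon_n$ for every $a\in(0,1]$. A thresholded multiple of $S^{-1}$ is such a start.
\end{theorem}

Here ECM preserves a rate that the start supplies, in the spirit of \citet{FXZ14}. To make the penalty itself do the selection, cap the pole:
\begin{equation}\label{eq:cap}
g(x)\propto\log\Big(1+\frac{\alpha}{\alpha+x^2}\Big)=\int_\alpha^{2\alpha}\frac{dv}{v+x^2},\qquad\alpha=p^{-B}.
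\end{equation}
This is still a normal scale mixture with a closed form. Call a positive definite matrix a \emph{coordinatewise maximizer} if $\ell-\sum_eP(x_e)$ cannot be increased by changing one diagonal entry or one symmetric pair.

\begin{theorem}\label{thm:cap}
Let Assumption~\ref{ass:reg} hold, let $K\ge2\varepsilon_0$, and take $B$ large in terms of $K$ and $\varepsilon_0$. For the prior \eqref{eq:prior} with \eqref{eq:cap} there are $M,c>0$ such that:
\begin{enumerate}
\item[(i)] $\E_{\Omega_0}\Pi(\|\Omega-\Omega_0\|_F>M\epsilon_n\mid X_1,\dots,X_n)\to0$.
\item[(ii)] With probability tending to one, every coordinatewise maximizer with $\|\hat\Omega\|_\op\le K$ has $\|\hat\Omega-\Omega_0\|_F\le M\epsilon_n$.
\item[(iii)] If $p\le c\sqrt n$, the restriction on $\|\hat\Omega\|_\op$ can be dropped. The bound then holds, from any start, for every limit point of the algorithm that always makes the best single-entry change.
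\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:sparse} and~\ref{app:cap}. The capped prior has $\iota\le2$, so Corollary~\ref{cor:fail} applies to it. Where both results hold, one objective and one start give squared error of order $p^2/n$ under ECM and $O(\epsilon_n^2)$ under greedy coordinate ascent.

\section{Concluding Remarks}

The success of a prior--penalty dual depends on the algorithm as well as on the prior. Within a standard class of global-local priors, the tail needed for posterior contraction prevents ECM from improving on the order of the maximum likelihood estimate at which it starts. A move that compares an entry directly with zero does see the height of the spike, and this restores the rate.

Our lower bounds stop at $p\asymp\sqrt n$. We expect the error to remain of order $p^2/n$ beyond that point, but have not proved it. We also do not know whether Theorem~\ref{thm:trap} extends to strongly dependent connected graphs, or whether the exponents in Theorem~\ref{thm:dual}(ii) and, for $b>1/4$, in Theorem~\ref{thm:starts} are sharp.

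\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{A.\arabic{section}}

We use two standard facts, valid for $\Sigma_0$ with bounded spectrum and $p\le n$. The event
\[
\mathcal E=\{\|S-\Sigma_0\|_\op\le C\sqrt{p/n}\}
\]
has probability at least $1-2e^{-p}$ \citep[Theorem 4.6.1]{Ver18}. By Bernstein's inequality and a union bound, with probability tending to one as $p\to\infty$,
\begin{equation}\label{eq:max}
\|S-\Sigma_0\|_{\max}\le C\sqrt{\log p/n}.
\end{equation}

\section{Proofs of Theorem~\ref{thm:trap} and Corollary~\ref{cor:fail}}\label{app:trap}

We fix $M$ below, independently of $c$. Write $\Omega=S^{-1}+H/\sqrt n$, let $h=(H_{ij})_{i\le j}$, and put $y_e=\sqrt n(S^{-1})_e$. Consider the auxiliary algorithm in which every column maximization is restricted to $\|H\|_{\max}\le M$. We show that it never reaches the boundary of this cube. By strict concavity it then coincides with the original algorithm.

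\medskip\noindent\textbf{(i) Reduction to bounded dimension.}
On the cube, $\|H/\sqrt n\|_\row\le Mc$. Also $\|S\|_\row\le K\sqrt d+c$. For small $c$ the cube consists of positive definite matrices, and the Neumann series for $\Omega^{-1}=(I_p+SH/\sqrt n)^{-1}S$ gives
\[
\|\sqrt n(S-\Omega^{-1})-\Gamma H\Gamma\|_{\max}\le C(M+M^2)c\le1 .
\]
So each partial derivative of $-\ell$ with respect to $h$ is within $1$ of that of $\tr(\Gamma H\Gamma H)/4$. This quadratic form is a sum over \emph{cells}, a cell being the $k\le d^2$ coordinates indexed by an unordered pair of blocks, possibly equal.

Fix a cell. From now on $h$ denotes its coordinates and $q$ its part of the form. Then $c_1\|h\|^2\le q(h)\le C_1\|h\|^2$, with $c_1=1/(4K^2)$ and $C_1=K^2/2$. In sweep $t$ put
\[
F(h)=q(h)+\sum_e\phi_e^t(y_e+h_e),
\]
where the sum is over the off-diagonal coordinates of the cell, and set $F=\infty$ outside the cube.

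\medskip\noindent\textbf{(ii) One sweep.}
We adapt the usual linear convergence argument for block descent \citep[cf.][]{BT13}. At most $2d$ updates touch the cell. Let $\Delta_1,\Delta_2,\dots$ be their increments. The function $F-q$ is convex and separable. After an update, optimality and step (i) show that $F$ has a subgradient whose updated coordinates are at most $1$ in absolute value. Hence update $l$ decreases $F$ by at least
\begin{equation}\label{eq:dec}
c_1\|\Delta_l\|^2-\sqrt k\|\Delta_l\|\ge c_1\|\Delta_l\|^2/2-C .
\end{equation}
At the end of the sweep, use for each coordinate the subgradient of $F-q$ from its last update. This gives a subgradient of $F$ at $h^{t+1}$ of norm at most $C(1+\sum_l\|\Delta_l\|)$. Strong convexity and \eqref{eq:dec} yield
\[
F(h^{t+1})-\min F\le C+C\sum_l\|\Delta_l\|^2\le C_2+C_3\{F(h^t)-F(h^{t+1})\}.
\]
With $\vartheta=C_3/(1+C_3)<1$, this reads
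\begin{equation}\label{eq:contr}
F(h^{t+1})\le\vartheta F(h^t)+(1-\vartheta)(\min F+C_2).
\end{equation}
Enlarging $C_2$, we also have $F\le F(h^t)+C_2$ throughout the sweep. These constants depend only on $d$ and $K$.

\medskip\noindent\textbf{(iii) An invariant region.}
Put
\[
D=C_1d^2+C_2+\frac{2Ad^2}{1-\vartheta},\qquad G=2\sqrt{D/c_1},\qquad M=(1+M_0)G^{d^2+1}.
\]
Among the $k+1$ values $m=(1+M_0)G^i$, $0\le i\le k$, choose one for which no $|y_e|$ of the cell lies in $(m,Gm]$. We claim that $q(h^t)\le Dm^2$ for every $t$. This holds at $t=0$.

Suppose it holds at $t$. Then $\|h^t\|\le Gm/2$, so every $e$ with $|y_e|>m$ satisfies $|y_e|\le2|x_e^t|$. Let $h^\circ_e=-y_e$ on the off-diagonal coordinates with $|y_e|\le m$, and let $h^\circ$ vanish elsewhere. Assumption~\ref{ass:sur} gives
\[
\min F\le F(h^\circ)\le C_1km^2+2Ak,\qquad F(h^t)\le Dm^2+2Ak .
\]
By \eqref{eq:contr} and the choice of $D$, $q(h^{t+1})\le F(h^{t+1})\le Dm^2$. During the sweep $q\le2Dm^2$, so $\|h\|<Gm\le M$. The argument applies to every cell, and the theorem follows. \qed

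\medskip\noindent\textbf{(iv) The corollary.}
On $\mathcal E$ we have $\|S-\Sigma_0\|_\row\le Cp/\sqrt n$. For small $c_0$ the theorem applies, and the upper bound follows from $\|S^{-1}-\Omega_0\|_F^2\le Cp^2/n$. It remains to find $cp^2$ non-edges with $|y_e|\ge M+1$.

On $\mathcal E$, the matrix $\sqrt n(S^{-1}-\Omega_0)$ differs from $-\sqrt n\,\Omega_0(S-\Sigma_0)\Omega_0$ by a matrix of squared Frobenius norm at most $Cp^3/n\le Cp$. At most $Cp$ entries of the difference exceed $1$ in absolute value. On a non-edge $(i,j)$ the linear term is $-n^{-1/2}\sum_lY_{li}Y_{lj}$, where $Y_l=\Omega_0X_l\sim\mathcal N_p(0,\Omega_0)$. Given the $Y_{li}$, it is normal with variance $\omega_{0,jj}\sum_lY_{li}^2/n$. So its absolute value is at least $M+2$ with probability bounded away from zero. Two such terms are independent unless their pairs meet or are joined by an edge of $\Omega_0$, which happens for $o(p^4)$ choices. Chebyshev's inequality completes the proof. \qed

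\section{A Decoupling Lemma and the Proof of Theorem~\ref{thm:limit}}\label{app:limit}

Put $r_j=\|s_j\|$, $f=(\sum_jr_j^2)^{1/2}$ and $\zeta=\max_j|s_{jj}-1|$. In update $j$ write $u=\Omega_{-j}^{-1}\beta$.

\begin{lemma}\label{lem:dec}
For $K\ge2$ there are $c,C>0$ such that the following holds if $\Omega^0\in\Mp(K)$ and $f+\zeta\le c$, whatever the weights in \eqref{eq:ecm}. Just before update $j$ of any sweep, the current matrix lies in $\Mp(2K)$, and each row $i<j$ has off-diagonal norm at most $Cr_i$ and satisfies $|\omega_{ii}-1|\le C(\zeta+r_i^2)$. Moreover $\|\beta\|+\|u\|\le Cr_j$, and for $i<j$,
\begin{equation}\label{eq:entry}
\omega_{ij}^{t+1}=\frac{-s_{ij}+\gamma_{ij}R_{ij}}{\gamma_{ij}+w_{ij}^t},\qquad
\gamma_{ij}=\frac{s_{jj}}{\omega_{ii}},\qquad R_{ij}=\sum_{k\ne i,j}\omega_{ik}u_k,\qquad|R_{ij}|\le Cr_ir_j .
\end{equation}
\end{lemma}

\begin{proof}
Suppose a sweep starts in $\Mp(K)$. We prove the two row bounds by induction on $j$, with the constant $C_1=32K^3$. They imply that the current matrix is within $1/(2K)$, in spectral norm, of the direct sum of $I_{j-1}$ and the untouched principal submatrix. So it lies in $\Mp(2K)$.

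Multiplying \eqref{eq:ecm} by $\beta^T$ gives $s_{jj}\beta^T\Omega_{-j}^{-1}\beta\le r_j\|\beta\|$. Hence $\|\beta\|\le4Kr_j$, $\|u\|\le8K^2r_j$ and $|\omega_{jj}-1|\le2\zeta+32K^3r_j^2$. Combining $s_{jj}u_i+w_{ij}^t\beta_i=-s_{ij}$ with $\beta_i=\omega_{ii}u_i+R_{ij}$ gives \eqref{eq:entry}, because entry $(i,j)$ is not changed again in this sweep. Cauchy--Schwarz bounds $R_{ij}$, and
\begin{equation}\label{eq:over}
|\omega_{ij}^{t+1}|\le2|s_{ij}|+8K^2C_1r_ir_j .
\end{equation}
After update $j$, the entries of row $i\le j$ were written either by update $i$ or by later updates obeying \eqref{eq:over}. Their norm is at most $(4K+2+8K^2C_1f)r_i\le C_1r_i$. This closes the induction. The sweep ends in $\Mp(2)$, so the argument applies to every sweep.
\end{proof}

If $\Omega_0=I_p$ and $p=o(\sqrt n)$, then on $\mathcal E$ the lemma gives, uniformly in $e$ and $t$,
\begin{equation}\label{eq:scalar}
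x_e^{t+1}=\frac{z_e+O(p/\sqrt n)}{1+w_e^t+O(\sqrt{p/n})}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $na\to0$, the monotone functions $1/\{1+w(v)\}$ converge to $v^2/(2+v^2)$ uniformly on $[0,\infty)$. Fix $\varepsilon>0$ and consider a pair with $|x_e^0|\ge\sqrt2$, $|z_e|\le1/\varepsilon$ and $\big||z_e|-\sqrt8\big|\ge\varepsilon$. By \eqref{eq:scalar}, $v_t=|x_e^t|$ satisfies
\[
v_{t+1}=m(v_t)+o(1),\qquad m(v)=|z_e|v^2/(2+v^2),
\]
uniformly in $e$ and $t$. The function $m$ is increasing and bounded.

If $|z_e|>\sqrt8$, then $m(v)-v$ is positive on $[\sqrt2,|\psi(z_e)|)$ and negative to the right of that interval. It is bounded away from zero on $[\sqrt2,\infty)$ outside any fixed neighbourhood of $|\psi(z_e)|$. So $v_t\ge\sqrt2$ for all $t$. For large $n$, $v_t$ enters any such neighbourhood after a bounded number of steps and stays there. The sign of $x_e^t$ is that of $z_e$ for $t\ge1$.

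If $|z_e|<\sqrt8$, then $m(v)\le|z_e|v/\sqrt8$, so $v_t$ likewise enters and stays in any fixed neighbourhood of zero. Once $v_t$ is small, \eqref{eq:scalar} and \eqref{eq:w} give $v_{t+1}\le3/w(v_t)\le v_t/2$. Thus $v_t\to0$.

The $z_e$ are asymptotically standard normal, have bounded fourth moments, and are independent for disjoint pairs. Their empirical law therefore converges to $\mathcal N(0,1)$ with its second moment. Since $|x_e^t|\le2|z_e|+1$ for $t\ge1$, the excluded pairs are negligible as $\varepsilon\to0$. Both claims follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}

Define
\[
T=\min_{x\ge1}\{x+P'(x)\},\qquad q=\frac{g(1)}{\int_{-1}^1g},\qquad m_2=\frac{\int_{-1}^1u^2g(u)\,du}{\int_{-1}^1g}.
\]
Since $g$ decreases in $|x|$, we have $q\le1/2$ and $q\le3m_2/2$.

\medskip\noindent\textbf{(i) The conditional posterior of one entry.}
Let $\mathcal C=\{n\|\Omega-I_p\|_F^2\le C_0p\log p\}$ for a large constant $C_0$, and let $\Omega^{(e)}$ be $\Omega$ with the pair $e$ set to zero. Note that $\Omega\in\mathcal C$ implies $\Omega^{(e)}\in\mathcal C$. Given the other entries, with $\Omega^{(e)}\in\mathcal C$, the posterior density of $x_e$ is proportional to $g(u)e^{l(u)}$ on an interval containing $[-\log p,\log p]$. Here $l$ is concave, $l(0)=0$ and $l'(u)=\sqrt n(\Omega^{-1}-S)_e$. Expanding the inverse about $I_p$ gives $l'(u)=z_e-u+O(p\log p/\sqrt n)$ for $|u|\le\log p$. Hence
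\begin{equation}\label{eq:l}
l(u)=z_eu-u^2/2+o(1),\qquad|u|\le\log p .
\end{equation}
If $|z_e|=O(\sqrt{\log p})$, concavity gives $l(u)\le-|u|\log p/4$ for $|u|>\log p$.

\medskip\noindent\textbf{(ii) Contraction at the identity.}
Take $\theta=0$. With probability tending to one, $\mathcal C$ has posterior mass at least $1/2$ and at least half of the pairs have $|z_e|\le1$. For these pairs, step (i) shows that the conditional mean of $x_e^21\{|x_e|\le1\}$ is at least $cm_2$ when $\Omega^{(e)}\in\mathcal C$. On the other hand, for every $\Omega$,
\[
\sum_ex_e^2\,1\{|x_e|\le1,\ \Omega^{(e)}\in\mathcal C\}\le C_0p\log p+1 ,
\]
since one nonzero term already implies this bound for $\sum_ex_e^2$. Taking posterior means,
\begin{equation}\label{eq:q}
q\le3m_2/2\le C\log p/p .
\end{equation}

\medskip\noindent\textbf{(iii) Contraction at a signal.}
Fix $\theta>\kappa$ and put $\mu^2=2\theta\log p$. Under $\Omega_\theta$, Chebyshev's inequality shows that all but $o_P(s)$ true edges have $|z_e-\mu|\le(\log p)^{1/4}$. For $u\ge1$,
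\begin{align*}
\log\frac{g(u)}{g(1)}+|z_e|u-\frac{u^2}2
&\le|z_e|+\int_1^u\{|z_e|-x-P'(x)\}\,dx\\
&\le|z_e|+\int_0^\infty\{|z_e|-\max(x,T)\}_+\,dx=|z_e|+\tfrac12(z_e^2-T^2)_+ .
\end{align*}
By step (i), for these edges and $\Omega^{(e)}\in\mathcal C$, the conditional probability of $|x_e|>1$ is at most $p^{o(1)}q\exp\{(\mu^2-T^2)_+/2\}$.

The ball in Assumption~\ref{ass:post} lies in $\mathcal C$ for large $C_0$. Within it, at most $2\kappa s\log p/(\mu-1)^2$ true edges have $|x_e|\le1$. So a fraction bounded away from zero have $|x_e|>1$. Taking posterior means again, we conclude that
\begin{equation}\label{eq:T}
q\exp\{(\theta\log p-T^2/2)_+\}\ge p^{-o(1)} .
\end{equation}

\medskip\noindent\textbf{(iv) Priors of fixed shape.}
If $\tau_n\le1$, then $m_2\ge\tau_n^2\int_{-1}^1u^2g_0(u)\,du$. If $\tau_n>1$, monotonicity of the index makes $g/g_0$ nondecreasing on $(0,1]$, so $m_2$ is at least its value at $\tau_n=1$. Thus \eqref{eq:q} forces $\tau_n^2\le C\log p/p$.

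Suppose the index were unbounded. Being monotone, it would tend to infinity, and $g_0$ would decay faster than every power. Then $q\le Cg_0(1/\tau_n)/\tau_n$ would decay faster than every power of $p$. But \eqref{eq:T} gives $q\ge p^{-\theta-o(1)}$. This proves part (i) of the theorem.

\medskip\noindent\textbf{(v) General priors.}
Combining \eqref{eq:q} and \eqref{eq:T} and letting $\theta\downarrow\kappa$ gives $T^2/2\le(\kappa-1+o(1))\log p$. Let $x_*\in[1,T]$ attain the minimum defining $T$, so that $x_*\{1+w(x_*)\}=T$. Let $\Omega_0=I_p$, work on $\mathcal E$, and suppose $|z_e|\ge T+1$. Then $|x_e^0|=|z_e|+O(p/\sqrt n)\ge x_*$. If $|x_e^t|\ge x_*$, then $w_e^t\le w(x_*)$, and \eqref{eq:scalar} gives $|x_e^{t+1}|\ge x_*$. So this pair contributes at least $1/n$ to the squared error at every $t$.

Given the $i$th coordinates of the sample, $z_{ij}\sim\mathcal N(0,s_{ii})$. Therefore
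\[
\Pr(|z_e|\ge T+1,\ \mathcal E)\ge c\,\Phi(-T-1)-2e^{-p}\ge p^{1-\kappa-o(1)}.
\]
Summing over the $N$ pairs proves part (ii). \qed

\section{Proof of Theorem~\ref{thm:starts}}\label{app:starts}

We need the first interaction term in \eqref{eq:entry}. Let $\lambda\to\infty$ with $p\lambda^2\le\sqrt n$, and put $\eta^2=\lambda/\sqrt n$. Suppose that $\Sigma_0$ has unit diagonal and is block diagonal up to a permutation. Call the smallest index $o$ of a block its hub, and the other indices its leaves. Suppose that a hub and each of its leaves have covariance $\eta$, and that two leaves of a block have covariance $0$ or $\eta^2$.

\begin{lemma}\label{lem:star}
Let $\Omega^0\in\Mp(K)$ and $\rho_e^t=1/(1+w_e^t)$. On $\mathcal E$, for every hub $o$, its leaves $i<j$, and every $t$,
\[
x_{oi}^{t+1}=-\sqrt n\,\eta\,\rho_{oi}^t\{1+O(1/\lambda)\},\qquad
x_{ij}^{t+1}=\frac{z_{ij}+\lambda\rho_{oi}^t\rho_{oj}^t+O(1)}{1+w_{ij}^t+O(1/\lambda)} ,
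\]
with constants depending only on $K$. The first formula holds for every leaf.
\end{lemma}

\begin{proof}
Put $\delta=\sqrt p\,\eta^2$. The hypotheses give
\[
p\eta^2\le1/\lambda,\qquad\sqrt{p/n}=\delta/\lambda,\qquad\delta\le\eta,\qquad\sqrt n\,\delta^2\le1 .
\]
On $\mathcal E$ we have $r_o\le f\le C\sqrt p\,\eta$. For a leaf $j$ we have $r_j\le C\eta$ and $s_{oj}=\eta\{1+O(1/\lambda)\}$, and $s_j$ without coordinate $o$ has norm at most $C\delta$. Lemma~\ref{lem:dec} applies. All the $\gamma_{ij}$, and all diagonal entries already updated in the current sweep, are $1+O(1/\lambda)$.

Consider the update of a leaf $j$. Row $o$ of $\Omega_{-j}$ has off-diagonal norm at most $Cr_o$. The same holds for $\Omega_{-j}^{-1}$, because the spectrum is bounded above and below. Multiply the equations of \eqref{eq:ecm} other than the $o$th by $\beta_{-o}$, the vector $\beta$ without coordinate $o$. This gives
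\[
\|\beta_{-o}\|\le C(\delta+r_or_j)\le C\delta,\qquad\|u_{-o}\|\le C(\|\beta_{-o}\|+r_or_j)\le C\delta .
\]
Thus $|R_{oj}|\le Cr_o\delta\le C\eta/\lambda$, and \eqref{eq:entry} gives the first formula. It also gives $u_o=(\beta_o-R_{oj})/\omega_{oo}=-\eta\rho_{oj}^t+O(\eta/\lambda)$.

For an earlier leaf $i$, the current $\omega_{io}$ equals $\omega_{oi}^{t+1}$. The other off-diagonal entries of row $i$ have norm at most $C(\delta+r_if)\le C\delta$, by the last display for update $i$ and by \eqref{eq:over}. Hence
\[
\sqrt n\,R_{ij}=\sqrt n\,\omega_{io}u_o+O(\sqrt n\,\delta^2)=\lambda\rho_{oi}^t\rho_{oj}^t+O(1),
\]
and the second formula follows from \eqref{eq:entry}.
\end{proof}

Now take $\lambda=(\sqrt n/p)^{1/2}$. Call a pair \emph{light} if $w_e^0<1$, \emph{medium} if $1\le w_e^0\le\lambda/4$, and \emph{heavy} otherwise. These colours are independent of the data. Every three-colouring of the pairs of $17$ points has a monochromatic triangle \citep{GG55}. Averaging over sets of $17$ vertices, at least a fraction $1/\binom{17}3$ of all triples are monochromatic. So for one colour the expected fraction of triples of that colour is at least an absolute constant. We choose the truth according to this colour and work on $\mathcal E$.

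\medskip\noindent\textbf{(i) Light.}
The expected number of light pairs is at least $cp^2$. Take $\Omega_0=I_p$. By \eqref{eq:w}, $|x_e^t|\ge1$ implies $w_e^t\le2$. So \eqref{eq:scalar} shows that a light pair with $|z_e|\ge4$ has $|x_e^t|\ge1$ for all $t\ge1$.

\medskip\noindent\textbf{(ii) Medium.}
Choose $o$ so that the expected number of medium triples $o<i<j$ is at least $cp^2$. Take one block $\{o,\dots,p\}$, with covariance $\eta^2$ between leaves, and let the other blocks be singletons. The leaves are independent given the hub, so the graph of $\Omega_0$ is a star and $\Omega_0\in\mathcal U(2,p)$. For leaves $i<j$ write $z_{ij}=\xi_{ij}-\lambda$, where $\xi_{ij}$ is asymptotically standard normal. The numerator in Lemma~\ref{lem:star} is
\[
\xi_{ij}-\lambda(1-\rho_{oi}^t\rho_{oj}^t)+O(1).
\]
Consider a medium triple with $M\le|\xi_{ij}|\le M+1$, for a large constant $M$. In the first sweep $\rho_{oi}^0\rho_{oj}^0\le1/4$. The numerator then exceeds $\lambda/2$ in absolute value and the denominator is at most $\lambda/2$, so $|x_{ij}^1|\ge1$.

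Since $\lambda\le n^{1/4}$, we have $\sqrt n\,\eta\ge\lambda^{3/2}$. The first formula of the lemma and \eqref{eq:w} give inductively $|x_{oi}^t|,|x_{oj}^t|\ge\sqrt\lambda$ and $w_{oi}^t,w_{oj}^t\le2/\lambda$ for all $t\ge1$. In all later sweeps the numerator is therefore $\xi_{ij}+O(1)$. If $|x_{ij}^t|\ge1$, the denominator is at most $4$. For large $M$, the non-edge $(i,j)$ thus has $|x_{ij}^t|\ge1$ for all $t\ge1$.

\medskip\noindent\textbf{(iii) Heavy.}
By averaging over permutations, choose $\lfloor p/3\rfloor$ disjoint triples of which at least $cp$ are heavy in expectation. Use them as blocks, with covariance zero between leaves and with $\lambda'=c_0\lambda/\log n$ in place of $\lambda$. Note that $\lambda'\to\infty$. Now $\Omega_0\in\mathcal U(2,p)$, and the two leaves of a block are joined by a true edge with $\sqrt n\,\omega_{0,ij}=\lambda'/(1-2\eta^2)\ge\lambda'$.

For a heavy triple with $|z_{ij}|\le1$, the lemma gives $|x_{ij}^1|\le C_1/\lambda$, where $C_1\ge1$ does not depend on $c_0$. If $|x_{ij}^t|\le C_1/\lambda$, then the lemma, \eqref{eq:w} and $a\le1$ give
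\[
|x_{ij}^{t+1}|\le2\lambda'/w_{ij}^t\le\lambda'(C_1/\lambda)^2\{1+\log(1+n\lambda^2)\}\le C_1/\lambda
\]
for small $c_0$. This edge contributes at least $\lambda'^2/n$ to the squared error for all $t\ge1$.

\medskip
In each case the condition on $z_{ij}$, together with $\mathcal E$, has probability bounded away from zero and is independent of the colours. Summing over pairs gives the bound $cp^2/n$ in the first two cases, and $cp\lambda'^2/n=cc_0^2/(\sqrt n\log^2n)$ in the third. \qed

\section{Proof of Theorem~\ref{thm:sparse}}\label{app:sparse}

Work on \eqref{eq:max} and on the event in the statement. Since $w(0)=\infty$, every matrix produced is supported on the diagonal and the $k\le M_0(p+s)$ edges of $\Omega^0$. For such a matrix $\Omega=\Omega_0+\Delta$ we have $|\tr\{(S-\Sigma_0)\Delta\}|\le C\epsilon_n\|\Delta\|_F$. Apply $v-\log(1+v)\ge c\min(v^2,|v|)$ to the eigenvalues of $\Sigma_0\Delta$ to get
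\[
\ell(\Omega)-\ell(\Omega_0)\le n\{C\epsilon_n\|\Delta\|_F-c\min(\|\Delta\|_F^2,\|\Delta\|_F)\}.
\]
A Taylor expansion gives $\ell(\Omega^0)\ge\ell(\Omega_0)-Cn\epsilon_n^2$. Since $\log n=O(\log p)$, it suffices to show that every matrix produced, including those within a sweep, satisfies
\begin{equation}\label{eq:lik}
\ell(\Omega)\ge\ell(\Omega^0)-Ck\log n .
\end{equation}
We use induction over column updates. A matrix satisfying \eqref{eq:lik} is within $o(1)$ of $\Omega_0$, so $|\partial\ell/\partial x_e|\le C\sqrt n$ near it.

Let $D_t$ be the set of edges of $\Omega^0$ with $|x_e^t|\le1/n$. After an update of $e\in D_t$ whose result satisfies \eqref{eq:lik}, stationarity and \eqref{eq:w} give $|x_e|\le C\sqrt n/w_e^t\le|x_e^t|/2$. So, as long as the induction holds, the sets $D_t$ increase and their entries decay geometrically.

Put $Q_t=\ell-\sum_{e\notin D_t}w_e^tx_e^2/2$, with sums restricted to the edges of $\Omega^0$. Compare the next column update with the old column with its $D_t$ entries set to zero. The update lowers $Q_t$ by at most $C\sqrt n$ times the sum of $|x_e^t|$ over those entries. Over all updates so far, these losses total at most $Ck/\sqrt n\le k$.

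Let $\bar P(x)=P(\max(|x|,1/n))$. Since $P$ is concave as a function of $x^2$, for $e\notin D_t$,
\[
\bar P(x_e^{t+1})-\bar P(x_e^t)\le\tfrac12w_e^t\{(x_e^{t+1})^2-(x_e^t)^2\}+1\{e\in D_{t+1}\},
\]
where the last term uses $w_e^t/(2n^2)\le1$. It occurs at most once for each edge. Summing over completed sweeps and using $\iota\le2$,
\[
\ell(\Omega^t)\ge\ell(\Omega^0)-\sum_e\{\bar P(x_e^0)-P(1/n)\}-2k\ge\ell(\Omega^0)-C'k\log n .
\]
Within the current sweep, $\ell\ge Q_t\ge Q_t(\Omega^t)-k\ge\ell(\Omega^t)-2k$. The constant $C'$ does not depend on the one in \eqref{eq:lik}, so the induction closes.

For the last assertion, let $J$ be a set of two indices. The inverse of $\{(nS)^{-1}\}_{JJ}$ is Wishart with $n-p+2$ degrees of freedom and scale $(\Omega_{0,JJ})^{-1}$. Bernstein's inequality and a union bound show that $(n-p+2)(nS)^{-1}$ has entrywise error at most $C\sqrt{\log p/n}$ with probability tending to one. Hard thresholding its off-diagonal entries at twice this level leaves only true edges and gives Frobenius error $O(\epsilon_n)$. In particular the result is positive definite. \qed

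\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

Work on $\mathcal E$ and \eqref{eq:max}. Write $H=\sqrt n(\Omega-\Omega_0)$, and let $\|H\|_1$ be the sum of its absolute entries.

\medskip\noindent\textbf{(i) The posterior.}
This is the prior mass argument of \citet{GGV00}. On $\Mp(K)$,
\begin{equation}\label{eq:two}
-C\sqrt{\log p}\,\|H\|_1-C\|H\|_F^2\le\ell(\Omega)-\ell(\Omega_0)\le C\sqrt{\log p}\,\|H\|_1-c\|H\|_F^2 .
\end{equation}
The prior is proportional to the restriction to $\Mp(K)$ of a product probability, with diagonal entries uniform on $[1/K,K]$. We integrate the likelihood ratio against this restriction. Since $g(x)\asymp\sqrt\alpha/(\alpha+x^2)$, the event $|x_e|>1/p$ has product probability at most $p^{-3}$ when $B\ge9$.

Consider the set where $|H_{ij}|\le1$ on the diagonal and the true edges, and $|H_{ij}|\le1/p$ elsewhere. It lies in $\Mp(K)$ and has mass at least $e^{-Cn\epsilon_n^2}$. By \eqref{eq:two}, the denominator of the posterior is at least $e^{-C_1n\epsilon_n^2}$.

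The set where at least $k=\lceil2C_1(p+s)\rceil$ pairs have $|x_e|>1/p$ has mass at most $(Np^{-3})^k\le e^{-2C_1n\epsilon_n^2}$. The likelihood ratio has mean one, so its posterior mass tends to zero by Markov's inequality. Outside this set, $\|H\|_1\le C\sqrt{p+s}\,\|H\|_F+p$. The right side of \eqref{eq:two} is then below $-2C_1n\epsilon_n^2$ whenever $\|H\|_F>M\sqrt n\,\epsilon_n$, for large $M$. This proves (i).

\medskip\noindent\textbf{(ii) Coordinatewise maximizers.}
We combine a gradient bound with a gap in the sizes of the entries, as in analyses of forward--backward selection \citep{Zha11,JJR12}. Normalize $P(0)=0$ and put $\Lambda=B\log p$. The mixture form in \eqref{eq:cap} gives $0\le\iota\le2$ and
\begin{equation}\label{eq:P}
\log\{1+x^2/(2\alpha)\}\le P(x)\le\log(1+x^2/\alpha).
\end{equation}
Consequently $P(x+u)-P(x)\le\log4+\Lambda+\log(1+u^2)$.

Let $\hat\Omega$ be a coordinatewise maximizer, with $\hat\Sigma=\hat\Omega^{-1}$ and $G=\sqrt n(\hat\Sigma-S)$. Constants in this step depend only on $\varepsilon_0$. Stationarity gives $\hat\sigma_{ii}=s_{ii}$ and $G_e=P'(x_e)$. So $0\le x_eG_e\le2$, and $|G_e|\le C\sqrt n$.

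Change $x_e$ by $u$, where $e=(i,j)$ and $|u|\le c\sqrt n$. The matrix stays positive definite. Its $2\times2$ covariance block becomes $(I_2+u\hat\Sigma_{ee}E/\sqrt n)^{-1}\hat\Sigma_{ee}$, where $E$ exchanges the two coordinates and $\hat\Sigma_{ee}$ is the original block. This block is bounded, so $\ell$ changes by at least $G_eu-Cu^2$.

Taking $u$ to be a small multiple of $G_e$ gives $cG_e^2\le\log4+\Lambda+\log(1+G_e^2)$, and hence $G_e^2\le C\Lambda$. If $x_e^2\le c_1\Lambda$ with $c_1$ small, taking $u=-x_e$ gives $P(x_e)\le2+\Lambda/2$. By \eqref{eq:P}, every pair therefore satisfies
\begin{equation}\label{eq:gap}
x_e^2>c_1\Lambda\qquad\text{or}\qquad|x_e|\le Cp^{-B/4}.
\end{equation}
Put $V=\sqrt n(\Sigma_0-S)$. On non-edges $G_eH_e\ge0$, and on the diagonal $G$ vanishes. So
\begin{equation}\label{eq:J}
\frac{\|H\|_F^2}{\varepsilon_0\|\hat\Omega\|_\op}\le\tr(\Sigma_0H\hat\Sigma H)=\tr(VH)-\tr(GH)\le\tr(VH)+C\sqrt{s\Lambda}\,\|H\|_F .
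\end{equation}
By \eqref{eq:max} and \eqref{eq:gap},
\[
\tr(VH)\le C\sqrt{\log p}\,\big(\sqrt{p+s}\,\|H\|_F+\Lambda^{-1/2}\|H\|_F^2+p^{2-B/4}\big).
\]
If $\|\hat\Omega\|_\op\le K$ and $B$ is large, the quadratic term is absorbed into the left side of \eqref{eq:J}. This gives $\|H\|_F\le M\sqrt n\,\epsilon_n$.

\medskip\noindent\textbf{(iii) Removing the restriction.}
On $\mathcal E$ we have $\|V\|_F\le Cp$, and $s\Lambda=o(n)$. If $p\le c\sqrt n$, the right side of \eqref{eq:J} is at most $\sqrt n\,\|H\|_F/(2\varepsilon_0)$. Since $\|\hat\Omega\|_\op\le\varepsilon_0+\|H\|_F/\sqrt n$, it follows that $\|H\|_F\le\varepsilon_0\sqrt n$. Thus $\|\hat\Omega\|_\op\le2\varepsilon_0\le K$.

Finally, the objective is continuous, and its superlevel sets are compact because $S$ is positive definite. Its values along the greedy algorithm therefore converge. If a single-entry change improved a limit point, the algorithm would gain a fixed positive amount infinitely often. So every limit point is a coordinatewise maximizer. \qed

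\end{document}
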